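# Efficient L-statistics and the number of shape parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which location-scale families with shape parameters can be estimated with full asymptotic efficiency from a fixed finite set of L-statistics. The densities are assumed to be absolutely continuous and positive on an interval, with finite information for location and scale. The weights of the statistics are assumed to be analytic except at finitely many knots, which divide (0,1) into cells. Our main result is that the number of shape parameters cannot exceed the number of cells on which some quantile function of the family is bounded. This bound is attained for every set of knots. Without knots there is thus at most one shape parameter, and none if the supports are unbounded. A smooth three-parameter family then needs at least six statistics, and we give one for which six suffice. We also show that finitely many L-moments and sample quantiles are never efficient for both location and scale, at any distribution of the above kind.

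## 1 Introduction

Skewed and heavy tailed data are often fitted by adding shape parameters to a location-scale family and matching a few descriptive measures. When these measures are ordinary averages, there is a well known class of models for which matching loses nothing. Maximizing Shannon entropy gives an exponential family, in which matching is maximum likelihood. By the theorem of Darmois (1935), Koopman (1936) and Pitman (1936), these are essentially the only smooth models with fixed support whose samples can be reduced to a fixed number of statistics.

The source paper [S] carries the maximum entropy programme over to measures of the form

$$\tau(Q)=\int_0^1 Q(u)\,d\lambda(u),$$

where $Q$ is the quantile function. It builds families with any number of shape parameters and calibrates them from sample L-moments and the median. The growth function is left free, and so is the entropy (Remark 4 there). Can they be chosen so that the calibration is efficient? More generally, with the weights $\lambda$ also at our disposal, how rich can a family be if finitely many L-statistics are to estimate it efficiently?

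Two positive results are known. Chernoff, Gastwirth and Johns (1967), following Bennett and Jung, showed under regularity conditions that a location-scale family has two efficient L-statistics, with weights adapted to its shape. Alvarez, Chiann and Morettin (2022) attain efficiency in more general models by letting the number of L-moments grow with the sample size. For a fixed number of L-moments, efficiencies have been computed in particular families (see Hosking (1990)). Hosking (2007) studies another class of maximum entropy models. We know of no earlier result that limits all families and all analytic weights at once.

We give such a limit for regular distributions and piecewise analytic weights, both defined in section 2. Each cell of the weights can carry one shape parameter if the quantile function is bounded on it, and none otherwise (Theorems 1 and 4). For families supported on the whole line, two shape parameters therefore need at least three knots. For a smooth family and weights without knots, the least number of statistics that can carry a shape parameter is six (Theorems 3 and 5). For L-moments and sample quantiles, efficiency fails even when the shape is known (Theorem 2).

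## 2 The Efficiency Problem for L-statistics

We begin with the models.

**Definition 1.** A distribution $F$, or its quantile function $Q$, is *regular* if it has a density $f$ that is absolutely continuous on $\mathbb R$, the set $\{f>0\}$ is an interval, and $\int(1+x^2)f'^2/f<\infty$. Two quantile functions have the same *type* if they differ by an increasing affine map.

Put $p=f\circ Q=1/Q'$. This function is positive and continuous on $(0,1)$, and $p'=(f'/f)\circ Q$. The type of $Q$ corresponds to $p$ up to a constant factor. Both $f'$ and $(xf)'$ are integrable, so $f$ and $xf$ tend to zero at the ends of the support. Thus

$$p(u)\to0\quad\text{and}\quad Q(u)p(u)\to0\qquad\text{as }u\to0\text{ or }1.\tag{1}$$

**Definition 2.** A *family with $s$ shape parameters* consists of the functions $Q_\theta=\mu+\sigma Q_t$, $\theta=(\mu,\sigma,t)$, where $t$ ranges over a nonempty open subset of $\mathbb R^s$. The $Q_t$ must be regular and of pairwise different types, and $t\mapsto p_t(u)$ must be continuous for each $u$. The family is *smooth* if $\partial_tQ_t$ and $\partial_tp_t$ exist and are continuous in $(t,u)$, and $p_t\,\partial_tQ_t\to0$ as $u\to0$ or $1$.

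The last condition says that $\partial_tF_t$ vanishes at the ends of the support. As a function of $u=F(x)$, the score of the parameter $\theta_i$ is

$$\eta_i=-v_i',\qquad v_i=p_\theta\,\partial_{\theta_i}Q_\theta .$$

In particular, the location and scale scores are multiples of $p'$ and $(Qp)'$.

**Definition 3.** A *system* with *knots* $0<u_1<\dots<u_m<1$, $m\ge0$, is a finite dimensional space $\Lambda$ of locally finite real measures on $(0,1)$ with the following property. Each measure has a real analytic density on each of the $m+1$ open intervals, or *cells*, cut out by the knots.

Atoms at the knots are allowed, and so is any growth at 0 and 1. The definition covers L-moments, sample quantiles, trimmed means, and weights that are polynomials in normal scores.

Let $Q_n$ be the empirical quantile function of an iid sample $X_1,\dots,X_n$. The usual expansion of an L-statistic is

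$$\int(Q_n-Q)\,d\lambda=\frac1n\sum_{i=1}^n\varphi_\lambda(F(X_i))+o_P(n^{-1/2}),\qquad 
\varphi_\lambda(u)=\int\frac{w-1_{\{u\le w\}}}{p(w)}\,d\lambda(w).\tag{2}$$

Note that $p\,d\varphi_\lambda=d\lambda$. An estimator of $\theta$ is asymptotically efficient when its influence function is $I(\theta)^{-1}\eta$, where $I$ is the information matrix (see van der Vaart (1998), Chapter 8). Suppose such an estimator is a differentiable function of statistics from $\Lambda$ that satisfy (2). Then every score is a linear combination of the $\varphi_\lambda$, and the following condition holds.

**Definition 4.** The system $\Lambda$ is *efficient* for a parameter with score $\eta$ if $\eta$ has a version of locally bounded variation with $p\,d\eta\in\Lambda$. It is efficient for a smooth family if this holds for all parameters at all $\theta$. We denote by $E(\Lambda)$ the set of regular $Q$ at which $\Lambda$ is efficient for both location and scale.

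The measures $p\,d\eta$ are the weights of Chernoff, Gastwirth and Johns. Our negative results use only Definition 4. For our examples we shall also construct an efficient estimator.

**Remark 1.** Analyticity may be imposed on the model instead of the statistics. Suppose that all the quantile functions are analytic away from $u_1,\dots,u_m$, and that their location and scale weights lie in an arbitrary finite dimensional space of measures. Then these weights span a system with those knots.

### 2.1 General Methodology

Fix a cell $U$. The densities of the elements of $\Lambda$ extend holomorphically to a union $D$ of discs centred on $U$, and $D$ is simply connected. Let $\mathcal J$ be the complex span of these extensions.

If $Q\in E(\Lambda)$, then $p$ is $C^2$ on $U$ and

$$A:=pp''\in\mathcal J,\qquad B:=p\,(Qp)''=AQ+p'\in\mathcal J.\tag{3}$$

The first equation makes $p$ analytic on $U$.

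Fix $u_0\in U$. By a *solution* we mean any pair $(Q,p)$ of holomorphic germs at $u_0$, not necessarily real, that satisfies $pQ'=1$ and (3).

Apart from some explicit cases, we shall see that the functions $p$ extend to $D$ and lie in a finite dimensional space. We shall also see that their complex zeros can never merge. In a projective family of dimension two, zeros are forced to merge. This leaves at most one shape parameter in each cell.

## 3 Efficient Quantiles on a single cell

In this section we study the solutions of (3). No boundary conditions are used.

### 3.1 Elementary solutions

A solution is *elementary* if $A$ is constant or $B$ is a constant multiple of $A$. If $A=0$, then $p$ is linear. The other cases are as follows.

**Lemma 1.**

(a) *If $A$ is a nonzero constant, then $1/p=B'/(2A)$. Up to constant factors, only finitely many such $p$ occur.*

(b) *If $A$ is not constant and $B=cA$, then $p=C(u-a)^\gamma$ or $p=Ce^{\kappa u}$. Up to constant factors and finitely many exceptions, $p=(u-a)^\gamma$, where $2\gamma-2$ is a positive integer bounded in terms of $\mathcal J$.*

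*Proof.* (a) We have $B'=A/p+p''=2A/p$. So $q=1/p$ lies in the space $\mathcal J'$ of derivatives of elements of $\mathcal J$. With $R=2q'^2-qq''$, the equation $pp''=A$ reads $R=Aq^4$. Hence the class of $q$ belongs to the algebraic subset of $\mathbb P(\mathcal J')$ defined by the homogeneous equation $qR'=4q'R$.

On this subset $R$ is a constant multiple of $q^4$. At a zero of $q$ of order $n\ge1$, however, $R$ has order exactly $2n-2<4n$. So no point of the subset satisfies the linear equation $q(u_0)=0$. A projective algebraic set with this property is finite.

(b) Here $((Q-c)p)''=0$, so $(Q-c)p=\ell$ is linear and nonzero. Differentiating gives $p'/p=(\ell'-1)/\ell$, which yields the two forms. Accordingly, $A$ is a nonzero multiple of $(u-a)^{2\gamma-2}$ or of $e^{2\kappa u}$, and it determines $p$ up to a factor.

The non-polynomial functions of these two forms are linearly independent. Indeed, the powers are separated by their singularities, and distinct exponentials are independent. So $\mathcal J$ contains only finitely many of them. The polynomials in $\mathcal J$ have bounded degree. ∎

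### 3.2 Continuation of solutions

Let $\mathcal P$ be the set of holomorphic functions $p\not\equiv0$ on $D$ for which $1/p$ has a meromorphic primitive. Every zero of such a function has order at least two.

Consider a solution with $A'\not\equiv0$, and put $W=A'B-AB'$. Eliminating $Q$ between $B=AQ+p'$ and $B'=A'Q+2A/p$ gives

$$pp'=\alpha+\beta p,\qquad \alpha=2A^2/A',\quad\beta=W/A'.$$

Differentiate this, and substitute $pp''=A$ and $p'=\beta+\alpha/p$. We obtain $\beta'p^3+(\alpha'-A)p^2-\alpha\beta p-\alpha^2=0$, that is,

$$(W'A'-WA'')\,p^3+A(3A'^2-2AA'')\,p^2-2A^2W\,p-4A^4=0.\tag{4}$$

The next proof is a local analysis of singularities in the manner of Fuchs and Painlevé.

**Lemma 2.** *For every non-elementary solution, $p$ extends to an element of $\mathcal P$.*

*Proof.* The polynomial in (4) is nonzero and has coefficients holomorphic on $D$. Hence $p$ continues along all paths that avoid a discrete set, and each branch has a convergent Puiseux expansion at each $a\in D$ (see Forster (1981), §8). The same is true of $Q=(B-p')/A$. The equations $Q'=1/p$ and $pp''=A$ persist.

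Let $z=u-a$, and let $cz^\gamma$ be the leading term of a branch. The derivative of a Puiseux series has no term in $z^{-1}$, so $\gamma\ne1$. If $\gamma\neq0$, then $A\sim c^2\gamma(\gamma-1)z^{2\gamma-2}$. Since $A$ is holomorphic,

$$\gamma\in\{0\}\cup\{\tfrac32,2,\tfrac52,\dots\}.$$

Suppose the expansion has a nonzero term $c_1z^{\gamma+\delta}$ with $\delta$ not an integer, and take the first one. The coefficient of the non-integer power $z^{2\gamma-2+\delta}$ in $pp''$ is

$$cc_1\,[\gamma(\gamma-1)+(\gamma+\delta)(\gamma+\delta-1)].$$

This is nonzero both for $\gamma=0$ and for $\gamma\ge3/2$, which is impossible. So every branch of $p^2$ is holomorphic at $a$. By the monodromy theorem, $p^2$ is holomorphic on $D$.

Suppose a loop took $p$ to $-p$. It would take $(B-p')/A$ to $(B+p')/A$, and these two functions would have opposite derivatives. Then $B/A$ would be constant, which is excluded. Hence $p$ is holomorphic and $Q$ is meromorphic on $D$. ∎

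**Lemma 3.** *The functions $p$ of all non-elementary solutions span a finite dimensional space $V$.*

*Proof.* A solution is determined by

$$y=\big(A,\,B,\,Q(u_0),\,p(u_0),\,1/p(u_0),\,p'(u_0)\big)\in\mathcal J^2\times\mathbb C^4 .$$

The equations $p''=A/p$ and $Q'=1/p$ express the Taylor coefficients of $p$ and $Q$ at $u_0$ as polynomials in $y$. The identity $AQ+p'=B$ is then a set of polynomial equations, so the solutions form an affine algebraic set $Z$. The elementary ones form the algebraic subset $A'W\equiv0$.

Let $Z_1$ be one of the finitely many irreducible components of $Z$, and suppose it contains a non-elementary solution. Such solutions are then dense in $Z_1$. Let $c_n(y)$ be the $n$-th Taylor coefficient of $p$. Let $g_y$ be the highest coefficient in (4) that does not vanish identically on $Z_1\times D$.

Fix a closed disc $|u-u_0|\le r$ in $D$. By Lemma 2 and Cauchy's bound for the roots of a polynomial,

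$$|g_y\,p|\le C(1+|y|)^M$$

on this disc, for all non-elementary $y\in Z_1$.

The functions $g_y$ lie in a fixed finite dimensional space of holomorphic functions. By compactness of its unit sphere, there is $\varepsilon>0$ with the following property: each $g$ in the space satisfies $|g|\ge\varepsilon\|g\|$ on some circle about $u_0$ of radius between $r/2$ and $r$. Cauchy's inequalities on that circle give

$$\|g_y\|\,|c_n(y)|\le C_n(1+|y|)^M,$$

with $M$ independent of $n$. By density this holds on all of $Z_1$.

Let $h(y)$ be a coordinate of $g_y$ that is not identically zero on $Z_1$. The polynomial functions on $Z_1$ of growth at most $(1+|y|)^M$ form a finite dimensional space (Appendix A). Hence the $hc_n$ span a finite dimensional space, and so do the $c_n$, because $Z_1$ is irreducible.

Say that $c_0,\dots,c_N$ span it. Then every linear combination of the functions $p$ coming from $Z_1$ is determined by its first $N+1$ Taylor coefficients. ∎

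### 3.3 The curve of shapes

The following lemma says that zeros cannot merge. Its proof is a count of the kind familiar from the theory of normal families.

**Lemma 4.** *Let $p_n\in\mathcal P$ converge locally uniformly to $p\not\equiv0$. Then $p\in\mathcal P$. If $a$ is a zero of $p$ of order $\gamma$, there is a disc about $a$ in which, for large $n$, $p_n$ has a single zero, of order $\gamma$.*

*Proof.* The residues of $1/p$ are limits of integrals of $1/p_n$ over circles, so they vanish. Thus $p\in\mathcal P$, and a primitive $Q$ of $1/p$ has a pole of order $\gamma-1$ at $a$.

Take a closed disc $\Delta$ about $a$ that contains no zero of $Q$ and no other zero of $p$. Suitable primitives $\tilde Q_n$ of $1/p_n$ converge to $Q$ uniformly on $\partial\Delta$. For large $n$ their winding number on $\partial\Delta$ is therefore $1-\gamma$.

By Hurwitz's theorem, $p_n$ has $\gamma$ zeros in $\Delta$, counted with multiplicity. If they occupy $r$ distinct points, then $\tilde Q_n$ has $\gamma-r$ poles in $\Delta$. By the argument principle it has $1-r$ zeros there. Hence $r=1$. ∎

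Let $X\subset\mathbb P(V)$ be the closure of the set of classes $[p]$ of non-elementary solutions. That set is the image of a Zariski open subset of $Z$ under a regular map, so it is constructible. Its closure $X$ is therefore a projective algebraic set. By Lemmas 2 and 4, every point of $X$ is the class of an element of $\mathcal P$.

**Proposition 1.** $\dim X\le1$.

*Proof.* Suppose that $\dim X\ge2$. Then any two linear forms on $V$ have a common zero in $X$. Take $w_n\to u_0$ with $w_n\ne u_0$, and choose $[p_n]\in X$ with

$$\|p_n\|=1,\qquad p_n(u_0)=p_n(w_n)=0.$$

A subsequence converges in $V$ to a nonzero function. This contradicts Lemma 4 at $a=u_0$. ∎

We shall need the local form of these functions. Let $X_1\subset X$ be an irreducible curve, and let $S$ be its normalization, a compact connected Riemann surface. Near $\xi_0\in S$, represent the points of $S$ by a holomorphic map $\xi\mapsto p_\xi\in V\setminus\{0\}$. Put $Q_\xi(z)=\int_u^z d\zeta/p_\xi(\zeta)$, where $u$ is any point with $p_{\xi_0}(u)\ne0$.

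Suppose $p_{\xi_0}$ has a zero of order $\gamma$ at $w$. By Lemma 4, $p_\xi$ has a single zero $a(\xi)$ near $w$, of the same order. It is holomorphic in $\xi$, since it equals $(2\pi i\gamma)^{-1}\oint z\,p_\xi'/p_\xi\,dz$. Cauchy's formula on a small circle about $w$ then shows that

$$p_\xi(z)=(z-a(\xi))^{\gamma}g(\xi,z),\qquad Q_\xi(z)=(z-a(\xi))^{1-\gamma}h(\xi,z),\tag{5}$$

where $g$ and $h$ are holomorphic and nonzero near $(\xi_0,w)$.

### 3.4 Unbounded tails

**Proposition 2.** *Only finitely many points of $X$ are represented by a function $p$ that is positive on $U$ and has $\int_U du/p=\infty$.*

*Proof.* Otherwise some irreducible curve $X_1\subset X$ contains infinitely many such points whose integrals diverge at the same end of $U$. We keep the notation above.

For $u\in U$, the set $N_u=\{\xi\in S:p_\xi(u)=0\}$ is nonempty, because $X_1$ is a projective curve. It is finite, because some $p_\xi$ has no zero on $U$. Each $\xi$ belongs to $N_u$ for at most countably many $u$.

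When $N_u\cap N_w=\emptyset$, define

$$H_{u,w}(\xi)=p_\xi(w)\int_u^w\frac{dz}{p_\xi(z)} .$$

This does not depend on the path or on the representative $p_\xi$. By (5) it is a meromorphic function on $S$ that *vanishes on* $N_w$. Its poles lie in $N_u$, and their orders are bounded by the orders of the zeros of $\xi\mapsto p_\xi(u)$. So for fixed $u$, all the $H_{u,w}$ lie in one finite dimensional space $\mathcal L$ of functions holomorphic off $N_u$.

Let $w_n$ tend to the chosen end of $U$. Let $k_n$ be the norm of the form $p\mapsto p(w_n)$ on the linear span of $X_1$. Passing to a subsequence, the forms $p(w_n)/k_n$ converge to a nonzero form $e$ on that span. The zero set $N_\infty$ of $e$ in $S$ is finite, and the sets $N_{w_n}$ accumulate only in $N_\infty$.

Choose $u,u'\in U$ such that $N_u$, $N_{u'}$ and $N_\infty$ are pairwise disjoint. For large $n$ put

$$H_n=H_{u,w_n}/k_n,\qquad \tilde H_n=H_{u',w_n}/k_n .$$

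Some point $\xi\notin N_\infty$ has a divergent integral, and there $|H_n(\xi)|\to\infty$. Hence $\|H_n\|\to\infty$ in $\mathcal L$. Along a subsequence, $H_n/\|H_n\|$ converges to some $H\ne0$ in $\mathcal L$.

On small circles about the points of $N_u$, the difference

$$H_n-\tilde H_n=\frac{p_\xi(w_n)}{k_n}\int_u^{u'}\frac{dz}{p_\xi(z)}$$

stays bounded. So $\tilde H_n/\|H_n\|\to H$ uniformly on these circles. The functions $\tilde H_n$ are holomorphic inside them, and thus $H$ has no poles. It follows that $H$ is a nonzero constant.

But $H_n$ vanishes on $N_{w_n}$, so $H$ vanishes at a point of $N_\infty$. This is a contradiction. ∎

## 4 Parametric Models

In this section we return to the whole interval $(0,1)$.

### 4.1 The number of shape parameters

We can now state our main result.

**Theorem 1.** *Let $\Lambda$ be a system with $m$ knots.*

(a) *If a family with $s$ shape parameters is contained in $E(\Lambda)$, then $s$ is at most the number of cells on which some member of the family is bounded. In particular, $s\le m+1$. If every member has support $\mathbb R$, then $s\le\max(m-1,0)$.*

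(b) *If $m=0$, then $E(\Lambda)$ contains only finitely many types with unbounded support.*

*Proof.* Fix a cell $U$, and consider the restrictions $p|_U$ for $Q\in E(\Lambda)$. By Lemma 1, apart from finitely many classes, each of them either represents a point of $X$ or equals $|\alpha u+\beta|^\gamma$. In the latter case $2\gamma$ belongs to a finite set of positive integers. Two facts follow.

First, the squares $p^2|_U$ lie in a finite dimensional space. By Proposition 1, their classes lie in a complex algebraic set of dimension at most one. Choose $w_1,\dots,w_N\in U$ such that the values at these points determine an element of that space. Then

$$[\,p(w_1)^2:\dots:p(w_N)^2\,]$$

determines $p|_U$ up to a factor, and it lies in a real algebraic set $Y_U$ of dimension at most one.

Second, only finitely many classes have $Q$ unbounded on $U$. For points of $X$ this is Proposition 2. For the powers, the zero of $\alpha u+\beta$ must be an endpoint of $U$. This proves (b).

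For (a), the second fact allows us to take $Y_U$ finite whenever all members are unbounded on $U$. We have a continuous map from the shape parameters into $\prod_UY_U$. It is injective, because two positive continuous functions that are proportional on each cell are proportional on $(0,1)$. So the product contains a homeomorphic copy of an $s$-dimensional cube, and $s\le\sum_U\dim Y_U$. ∎

**Remark 2.** Theorem 1 uses only the location and scale scores. By Remark 1, part (b) applies to arbitrary weights when the model is analytic. For example, no finite set of L-statistics is efficient for location and scale at infinitely many shapes of the Student, skew-normal or three-parameter lognormal family.

### 4.2 The case of L-moments

L-moments have polynomial weights. The same is true of trimmed L-moments, and of probability weighted moments $\int Q(u)u^i(1-u)^j du$ with integers $i,j\ge0$.

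**Theorem 2.** *If $\Lambda$ is spanned by finitely many polynomial densities on $(0,1)$ and finitely many atoms, then $E(\Lambda)$ is empty.*

*Proof.* Suppose that $Q\in E(\Lambda)$. Then (3) holds on every cell with the same polynomials $A$ and $B$, and we may take $D=\mathbb C$.

If $A=0$, the polynomial $B=p'$ is constant on each cell, hence constant. Then $p$ is linear on $(0,1)$, which contradicts (1). If $A$ is a nonzero constant, then $1/p=B'/(2A)$ is bounded, which again contradicts (1).

Let $A$ be nonconstant. We claim that $p=C(u-a)^\gamma$ on each cell. For an elementary solution this is Lemma 1(b), since $A$ is not an exponential.

For a non-elementary solution, $p$ is entire by Lemma 2 and algebraic by (4). So it is a polynomial, of degree $d\ge2$, with $r$ distinct zeros. The rational function $Q$ has $d-r$ poles, counted with multiplicity, while $Q-Q(\infty)$ vanishes to order $d-1$ at infinity. Hence $r=1$, and the claim follows.

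By (1), $a=0$ on the first cell and $a=1$ on the last. So the nonconstant polynomial $A$ is a multiple of a power of $u$, and also of a power of $1-u$. This is impossible. ∎

**Remark 3.** This answers the question raised by [S]. Take any entropy, any growth function, and any fixed number of L-moments. At a regular member of the resulting location-scale family where (2) holds, no differentiable function of those L-moments and the median is asymptotically efficient. Both scores matter here, since the mean is efficient for the normal location parameter.

### 4.3 The number of statistics

**Theorem 3.** *If a system $\Lambda$ without knots is efficient for a smooth family with one shape parameter, then $\dim\Lambda\ge6$.*

In particular, matching three statistics with analytic weights is never efficient throughout such a family.

*Proof.* Suppose that $\dim\mathcal J\le5$.

*Step 1: passage to the complex curve.* By (1), neither $p_t$ nor $(Q_t-c)p_t$ is linear. So by Lemma 1(a), only finitely many $Q_t$ are elementary. After restricting $t$ to a subinterval, $[p_t]$ traces a $C^1$ arc with nonzero velocity in the smooth part of an irreducible curve $X_1\subset X$.

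The functions

$$p_t,\qquad p_tQ_t,\qquad p_t\,\partial_tQ_t\tag{6}$$

are linearly independent, since a relation among them would make $\partial_tp_t$ a multiple of $p_t$. They vanish at 0 and 1. Hence their images under $v\mapsto p_tv''$ are three independent elements of $\mathcal J$.

For $\xi$ in the normalization $S$ of $X_1$, let $T_\xi$ be the span of

$$p_\xi p_\xi'',\qquad p_\xi(p_\xi Q_\xi)'',\qquad p_\xi(p_\xi\,\partial_\xi Q_\xi)''.$$

This space does not depend on the representative, the primitive or the local coordinate. By (5), $p_\xi Q_\xi$ and $p_\xi\partial_\xi Q_\xi$ are holomorphic in $(\xi,z)$, even at the zeros of $p_\xi$. The identity theorem now gives $T_\xi\subset\mathcal J$ for all $\xi$, and $\dim T_\xi=3$ outside a discrete set.

*Step 2: the zeros are double.* Let $w\in(0,1)$, and let $p_{\xi_0}$ have a zero of order $\gamma$ at $w$. The function $a(\xi)$ in (5) is not constant, because $p_t(w)\neq0$. Choose $\xi$ near $\xi_0$ with $a'(\xi)\ne0$ and $\dim T_\xi=3$.

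Every element of $T_\xi$ vanishes at $a(\xi)$ to order at least $\gamma$. On the other hand, $p_\xi p_\xi''$ equals $(z-a(\xi))^{2\gamma-2}$ times a nonvanishing factor. Its successive $\xi$-derivatives lie in $\mathcal J$, and they include functions of each exact order $0,1,\dots,\gamma-1$ at $a(\xi)$. Thus $\dim\mathcal J\ge\gamma+3$, and so $\gamma=2$.

*Step 3: the family is fractional linear.* For fixed $w\in(0,1)$, consider the Schwarzian derivative of $Q_\xi$ at $w$ as a function on $S$. It is holomorphic where $p_\xi(w)\ne0$. Near the other points it equals the Schwarzian of $1/Q_\xi=(z-a(\xi))/h$, so it is holomorphic there as well. It is therefore constant on $S$.

Consequently, all the $Q_t$ are real fractional linear functions of any one of them. By Theorem 1(b), we may choose that one with bounded support. After an affine change, call it $Q$, with support $(-1,1)$, density $f$ and $p=f\circ Q$.

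Let $\Pi_k$ denote the polynomials of degree at most $k$. We have $p_t=(\alpha_t+\beta_tQ)^2p$, and the functions (6) span $\{r(Q)p:r\in\Pi_2\}$. Infinitely many ratios $\alpha_t:\beta_t$ occur, so the squares $(\alpha_t+\beta_tx)^2$ span $\Pi_2$.

Use $x=Q(u)$ as the variable, and put $\psi=f'/f$. Then

$$p\,\frac{d^2}{du^2}\big(r(Q)p\big)=\frac{d}{dx}(r'+r\psi).\tag{7}$$

Hence $\mathcal J$ contains $K+xK+x^2K$, where $K$ is the three dimensional space spanned by

$$k_0=\psi',\qquad k_1=\psi+x\psi',\qquad k_2=2+2x\psi+x^2\psi' .$$

In particular, $\mathcal J$ contains

$$\psi=k_1-xk_0,\qquad 2=k_2-2xk_1+x^2k_0,\qquad 2x+x^2\psi=xk_2-x^2k_1 .$$

*Step 4: five dimensions are too few.* Multiplication by $x$ leaves no nonzero finite dimensional space of analytic functions invariant. So the spaces $K$, $K+xK$ and $K+xK+x^2K$ have dimensions 3, 4 and 5.

The space $K_1=\{g\in K:xg\in K\}$ therefore has dimension two, and it contains some $g\neq0$ with $xg\in K_1$. Hence $K=g\,\Pi_2$ and $\mathcal J=g\,\Pi_4$. Since $\mathcal J$ contains the constants, $g=1/R$ for some $R\in\Pi_4$.

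Thus $\psi$ is rational. As $\log f\to-\infty$ at $\pm1$, it has poles at both points. Since $\psi'\in\mathcal J$, the polynomial $R$ is a constant multiple of $(1-x^2)^2$. So the only finite poles of $\psi$ are simple poles at $\pm1$, and their residues are positive.

Every element of $\mathcal J$ is now bounded at infinity. Applied to $2x+x^2\psi$, this gives $x\psi\to-2$. The two positive residues would then add up to $-2$, a contradiction. ∎

## 5 Calibration of Efficient Families

In this section we show that Theorems 1(a) and 3 cannot be improved. Both constructions rest on identity (7), which holds wherever the density is smooth and positive.

### 5.1 Families with the largest number of shape parameters

Fix any knots, and decide for each end of the support whether it is to be finite. Put

$$p_0(u)=u^{a}(1-u)^{b},$$

with exponent $5/6$ at a finite end and exponent $1$ at an infinite end. Let $Q_0$ be a primitive of $1/p_0$.

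To each cell $U_j$ on which $Q_0$ is bounded, attach a parameter $t_j$ close to zero. Put $t_j=0$ on the other cells. Define

$$p_t=c_j(t)\,(1+t_jQ_0)^2\,p_0\ \text{ on }U_j,\qquad Q_t(u)=\int_{1/2}^u\frac{dw}{p_t(w)},\tag{8}$$

where $c_j=1$ on the first cell and the remaining constants make $p_t$ continuous.

**Theorem 4.** *Formula (8) defines a smooth family with one shape parameter for each cell on which its members are bounded. There is a system with the given knots that is efficient for this family.*

*Proof.* On $U_j$, the function $Q_t$ is an affine function of $Q_0/(1+t_jQ_0)$, with coefficients smooth in $t$. So each $v_i$ is continuous on $(0,1)$, and on each cell it equals $r(Q_0)p_0$ for some $r\in\Pi_2$. On an unbounded cell, $r\in\Pi_1$.

Near 0, the score $-r'(Q_0)-r(Q_0)p_0'$ is $O(u^{-1/6})$ at a finite end and $O(|\log u|)$ at an infinite end. The same bounds hold near 1 with $1-u$ in place of $u$. The scores are therefore square integrable, and $p_t$, $v_i$ and $v_i\eta_j$ tend to zero at both ends. It follows that the members are regular and the family is smooth. Different values of $t$ give non-proportional functions $p_t$.

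By (7), each weight $p_\theta\,d\eta_i$ consists of atoms at the knots and, on each cell, a density

$$r_1(Q_0)\,\big[r''(Q_0)+r'(Q_0)p_0'+r(Q_0)p_0p_0''\big],\qquad r,r_1\in\Pi_2 .\tag{9}$$

These weights span a finite dimensional space, which is the required system. ∎

On an unbounded cell, $r_1$ is constant and $r$ is linear. Hence all densities in this system are $O((u(1-u))^{-1/3})$.

### 5.2 A parsimonious family

Let $G$ be the quantile function of the gamma density $y^5e^{-y}/120$.

**Theorem 5.** *The quantile functions*

$$Q_\theta(u)=\mu-\frac{\sigma}{t+G(u)},\qquad \sigma,t>0,\tag{10}$$

*form a smooth family with one shape parameter. The system spanned by the six densities $G^j$, $j=-2,-1,0,1,2,3$, has no knots and is efficient for it.*

*Proof.* Let $p_0=1/G'$. Then

$$p_t=(t+G)^2p_0,\qquad p_tQ_t=-(t+G)p_0,\qquad p_t\,\partial_tQ_t=p_0 .$$

The types are distinct, and each $v_i$ has the form $r(G)p_0$ with $r\in\Pi_2$.

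In the variable $y=G(u)$ we have $\psi=5/y-1$, and the scores are $-(r'+r\psi)$. They are square integrable, and both $v_i$ and $v_i\eta_j$ vanish at the ends. This gives regularity and smoothness.

For $r=1,y,y^2$, the right side of (7) equals $-5/y^2$, $-1$ and $7-2y$ respectively. After multiplication by $(t+y)^2$, these lie in the span of $y^{-2},\dots,y^3$. ∎

Since $G(u)\sim(720u)^{1/6}$ at 0 and $G$ grows logarithmically at 1, these densities too are $O((u(1-u))^{-1/3})$.

### 5.3 Calibration Algorithm

Consider either (8) or (10), and let $\lambda=(\lambda_1,\dots,\lambda_N)$ be a basis of its system.

**Steps of Calibration**

1. Compute the vector of L-statistics $T_n=\int Q_n\,d\lambda$.
2. Compute $\tau(\theta)=\int Q_\theta\,d\lambda$, and the matrix $M(\theta)$ defined by $p_\theta\,d\eta=M(\theta)\,d\lambda$.
3. Solve $M(\theta)\,(T_n-\tau(\theta))=0$ for $\theta$.

**Proposition 3.** *Every parameter value has a neighbourhood $\Theta$ with the following property. If the true value $\theta$ lies in $\Theta$, then with probability tending to one, step 3 has a root $\hat\theta=g(T_n)$. Here $g$ is a smooth function that depends only on $\Theta$, and*

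$$\sqrt n\,(\hat\theta-\theta)=I(\theta)^{-1}\frac1{\sqrt n}\sum_{i=1}^n\eta(F_\theta(X_i))+o_P(1).$$

*Proof.* The explicit formulas show that $M$ and $\tau$ are smooth. Since $v_i\eta_j$ vanishes at both ends,

$$(M\,\partial_{\theta_i}\tau)_j=\int v_i\,d\eta_j=\int_0^1\eta_i\eta_j\,du=I_{ij}.$$

The $v_i$ are linearly independent and vanish at 0, so $I$ is nonsingular. The implicit function theorem gives a smooth local solution $g$ with $g(\tau(\theta))=\theta$, whose derivative at $\tau(\theta)$ is $I(\theta)^{-1}M(\theta)$.

In both families $\int(u(1-u))^{1/6}dQ_\theta<\infty$, so (2) holds by Appendix B. Finally, $M\varphi_\lambda=\eta$, because the two sides have the same differential and both have mean zero. The delta method completes the proof. ∎

**Remark 4.** Our results concern exact asymptotic efficiency. They do not bound the size of the loss, which may be small. We have not treated the case in which neither the weights nor the model are piecewise analytic, nor have we found the least number of statistics when knots are present.

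## Appendix A

The following fact is standard, and we include its proof.

*Let $Z_1$ be an irreducible complex affine variety. The polynomial functions $h$ on $Z_1$ with $|h(y)|=O((1+|y|)^M)$ form a finite dimensional space.*

By Noether normalization there is a finite surjective map $\pi:Z_1\to\mathbb C^d$. The coordinates of $y$ are integral over $\mathbb C[\pi]$, so $|y|$ is bounded by a polynomial in $|\pi(y)|$. Choose polynomial functions $e_1,\dots,e_k$ that form a basis of $\mathbb C(Z_1)$ over $\mathbb C(\pi)$.

The trace of $he_i$ is a polynomial on $\mathbb C^d$, and at a generic point it is the sum of $he_i$ over the fibre. Its degree is therefore bounded independently of $h$. The linear map $h\mapsto(\operatorname{Tr}he_i)_{i}$ is injective, because the trace form is nondegenerate. ∎

## Appendix B

We verify (2) in the cases used above. More general results are given by Shorack (1972).

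*Let $Q$ be regular, with $\int(u(1-u))^{1/6}dQ<\infty$. Let $\lambda$ consist of finitely many atoms and a density $J$ that is continuous off a finite set, with $|J(u)|\le C(u(1-u))^{-1/3}$. Then (2) holds.*

For an atom, (2) is the usual expansion of a sample quantile at a point where the density is positive and continuous (van der Vaart (1998), Corollary 21.5).

For the density, put $\Phi(u)=\int_0^uJ$, and let $F_n$ be the empirical distribution function. Fubini's theorem gives

$$\int_0^1(Q_n-Q)J\,du=-\int[\Phi(F_n)-\Phi(F)]\,dx .$$

The bound on $J$ implies $|\Phi(w)-\Phi(u)|\le C'(u(1-u))^{-1/3}|w-u|$. On the interior of the support, define

$$R_n=\sqrt n\,\big[\Phi(F_n)-\Phi(F)-J(F)(F_n-F)\big].$$

Then $E R_n(x)^2\le C''\,[F(x)(1-F(x))]^{1/3}$, and $R_n(x)\to0$ in probability for almost every $x$. Hence $E|R_n(x)|\to0$, and it is dominated by a multiple of the integrable function $[F(1-F)]^{1/6}$.

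So $\int R_n\,dx\to0$ in probability. The remaining term, $-\int J(F)(F_n-F)\,dx$, is the average in (2). ∎

## References

[S] The source manuscript, on the interpolation of L-moments by maximum entropy families of quantile functions.

Alvarez, L., Chiann, C. and Morettin, P. (2022). Inference on model parameters with many L-moments. arXiv:2210.04146.

Chernoff, H., Gastwirth, J. L. and Johns, M. V. (1967). Asymptotic distribution of linear combinations of functions of order statistics with applications to estimation. *Ann. Math. Statist.* 38, 52–72.

Darmois, G. (1935). Sur les lois de probabilité à estimation exhaustive. *C. R. Acad. Sci. Paris* 200, 1265–1266.

Forster, O. (1981). *Lectures on Riemann Surfaces.* Springer.

Hosking, J. R. M. (1990). L-moments: analysis and estimation of distributions using linear combinations of order statistics. *J. Roy. Statist. Soc. B* 52, 105–124.

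Hosking, J. R. M. (2007). Distributions with maximum entropy subject to constraints on their L-moments or expected order statistics. *J. Statist. Plann. Inference* 137, 2870–2891.

Koopman, B. O. (1936). On distributions admitting a sufficient statistic. *Trans. Amer. Math. Soc.* 39, 399–409.

Pitman, E. J. G. (1936). Sufficient statistics and intrinsic accuracy. *Proc. Cambridge Philos. Soc.* 32, 567–579.

Shorack, G. R. (1972). Functions of order statistics. *Ann. Math. Statist.* 43, 412–427.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.
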